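# The Error of Greedy Sensor Selection for Binary Detection: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*— A standard way to choose $K$ conditionally independent sensors for binary detection is to bound the probability of error by the conditional entropy and to reduce this bound greedily. The usual $1-e^{-1}$ guarantee does not imply that the resulting error is small when the optimal error is small. We determine how small it must be, for fixed positive priors and costs and exact greedy steps. If the best $K$ sensors achieve error $e^{-E}$, then the worst-case error of $K$ greedy sensors is $\Theta(e^{-\sqrt{2E}})$, whether or not the selection is adaptive. We also find the worst-case exponent for every symmetric uncertainty function that satisfies a log-concavity and monotonicity condition. Among the submodular functions in this class, entropy gives the tightest bound up to a constant factor, and yet the smallest exponent. The square-root law extends to nonadaptive selection with any fixed number of hypotheses, provided that the sensors have bounded Bhattacharyya distances.**

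## I. Introduction

A detector that can read only $K$ out of $L$ sensors should read those that minimize its probability of error. This objective is neither submodular nor supermodular. Hespanha and Garagić [5] therefore bound it in terms of an expected Kullback–Leibler divergence, which is submodular for conditionally independent sensors, and maximize the divergence greedily.

This paper asks what probability of error the selected sensors actually achieve. The divergence in [5] equals a constant minus the conditional entropy $H(X):=H(\theta\,|\,y_X)$, for any reference distribution with full support. The classical guarantee [10] for the greedy set $X_K$, against any set $X^*$ of the same size, thus reads

$$H(X_K)\le e^{-1}H(\varnothing)+(1-e^{-1})H(X^*).$$

The right-hand side stays above a constant even if $X^*$ makes no errors.

We show that the greedy error does vanish with the optimal error, with no increase in the budget. In the worst case, however, an optimal error exponent $E$ shrinks to $\sqrt{2E}$. We determine this worst-case error up to a constant factor, and give a formula for the exponent when entropy is replaced by another uncertainty function (Section III). The guarantees rest on an extremal inequality for a single sensor (Section IV). The matching instances use sensors with only two outputs (Section V). Section VI treats more than two hypotheses.

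### A. Related Work

Submodularity of the information gain under conditional independence is due to Krause and Guestrin [8]. Chen and Waggoner [3] showed that it fails for the quadratic score. For adaptive greedy selection, Chen, Hassani, Karbasi and Krause [2] proved a guarantee on the mutual information that depends on a separability parameter of the noise. These guarantees force a small residual entropy only if the greedy algorithm receives a larger budget than its competitor. We know of no earlier same-budget bound under which its error tends to zero with the optimal error.

Divergences have been used as selection criteria in [1, 4]. The error bounds in terms of the Bhattacharyya distance are classical [6], and they already imply that ranking sensors by this distance secures half of the optimal exponent. For linear regression, Mussmann [9] recently obtained a tight bound on the risk of greedy selection.

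The closest work in method is that of Kearns and Mansour [7] on growing decision trees under a weak learning hypothesis. The idea of tracking an impurity through a scalar recurrence is theirs. So are the ranking of the Gini, entropy and $\sqrt{p(1-p)}$ criteria by their guarantees, and a square root in the guarantee for entropy. Our results concern the comparison with an optimal selection of the same size, and provide sharp constants in the exponent, matching instances, and a formula for a class of criteria.

## II. Problem Formulation

Let $\theta\in\{0,1\}$ have prior probabilities $\pi_0,\pi_1>0$, and let $A,B>0$, $A+B=1$, be the costs of the two kinds of error. Sensor $\ell\in\{1,\dots,L\}$ has a finite alphabet and distribution $P_\ell^i$ under $\theta=i$. The sensors are conditionally independent given $\theta$. Logarithms are natural, and $r_+:=\max\{r,0\}$.

A *policy* reads $K\le L$ distinct sensors, each chosen as a function of the previous readings. A fixed set of sensors is a special case. For a transcript $y$ of choices and readings, let $a_y:=\mathrm P(\theta=0,y)$ and $b_y:=\mathrm P(\theta=1,y)$. The optimal detector's cost and the minimum probability of error are

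$$J^*=\sum_y\min\{Aa_y,Bb_y\},\qquad P_e=\sum_y\min\{a_y,b_y\},$$

so that $\min\{A,B\}P_e\le J^*\le P_e$.

An *uncertainty function* is a continuous concave function $\phi$ on $[0,1]$ with $\phi(p)=\phi(1-p)$ and $\phi(0)=0$, which is positive and continuously differentiable on $(0,1)$.

*Algorithm 1 (Greedy):* At each of $K$ steps, add an unused sensor that minimizes the expected value of $\phi$ at the resulting posterior. In the *nonadaptive* version the expectation is over all readings. In the *adaptive* version it is conditioned on the readings obtained so far. □

For the entropy $h(p):=-p\log p-(1-p)\log(1-p)$, the nonadaptive version is the algorithm of [5] with exact expectations.

We study the worst-case cost

$$W_\phi(E):=\sup\big\{J^*\text{ of Algorithm 1}\ :\ J_{\rm opt}\le e^{-E}\big\},$$

where $J_{\rm opt}$ is the smallest cost achievable with the same budget $K$. The supremum is over all $K$, $L$, sensors and tie-breaking rules. All results on $W_\phi$ hold for both versions of the algorithm, and with $J_{\rm opt}$ taken either over sets or over policies. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the prior, the costs and $\phi$, and may change from line to line.

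It is convenient to work with log-odds. Define

$$\Phi(a,b):=(a+b)\,\phi\Big(\frac b{a+b}\Big),\qquad g(r):=\Phi(e^r,1),\qquad w(r):=\frac{g(r)}{g'(r)},$$

with $\Phi(0,0):=0$. We call $\phi$ *regular* if $g'>0$ and $\log g$ is concave. Then $w$ is continuous and nondecreasing. Symmetry gives $g(-r)=e^{-r}g(r)$, and hence $1/w(r)+1/w(-r)=1$. In particular, $w>1$ and $w(0)=2$.

*Proposition 1:* The entropy is regular. Its derivative $g'$ is increasing and, for $r\ge0$,

$$\frac1{1+e^{-r}}\le g'(r)\le1,\qquad r+1\le w(r)\le r+3.\tag{1}$$

□

*Proof.* Here $g(r)=\log(1+e^r)+e^r\log(1+e^{-r})$ and $g'(r)=e^r\log(1+e^{-r})$, which gives the claims on $g'$. With $p=1/(1+e^r)$,

$$w(r)-1=\frac{\log(1+e^r)}{g'(r)}=\frac{p\log p}{(1-p)\log(1-p)}.$$

The logarithmic derivative of the last expression with respect to $p$, multiplied by $p(1-p)$, is

$$1-\frac{1-p}{-\log p}-\frac{p}{-\log(1-p)}\le1-\sqrt p-\sqrt{1-p}<0,$$

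because the logarithmic mean dominates the geometric mean. So $w$ increases with $r$. Finally, for $r\ge0$,

$$r\le w(r)-1\le(1+e^{-r})\big(r+\log(1+e^{-r})\big)\le r+e^{-1}+2\log2<r+2.\qquad∎$$

## III. Worst-Case Error

The following theorem is the main result of the paper.

*Theorem 1 (Square-root law):* For every $E\ge1$,

$$c\,e^{-\sqrt{2E}}\le W_h(E)\le C\,e^{-\sqrt{2E}}.$$

□

The next result covers the other regular uncertainty functions, to first order in the exponent.

*Theorem 2 (General criteria):* Let $\phi$ be regular and $\Psi(t):=\int_0^tw(r)\,dr$. As $E\to\infty$,

$$\log\frac1{W_\phi(E)}=(1+o(1))\,\Psi^{-1}(E).$$

For the Gini index $\phi(p)=p(1-p)$, moreover, $W_\phi(E)=\Theta(1/E)$. □

The function $\phi(p)=(p(1-p))^\alpha$ has $1/w(r)=\alpha+(1-2\alpha)/(1+e^{-r})$, so it is regular for $1/2\le\alpha\le1$. Table I lists the resulting errors.

| $\phi(p)$ | $w(r)$ as $r\to\infty$ | $W_\phi(E)$ |
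|---|---|---|
| $p(1-p)$ | $1+e^r$ | $\Theta(1/E)$ |
| $h(p)$ | $r+O(1)$ | $\Theta(e^{-\sqrt{2E}})$ |
| $(p(1-p))^\alpha$, $\frac12\le\alpha<1$ | $\frac1{1-\alpha}+o(1)$ | $e^{-(1-\alpha+o(1))E}$ |

TABLE I: Worst-case greedy cost when the optimal cost is at most $e^{-E}$

Call $\phi$ *submodular* if $X\mapsto-\mathrm E[\phi(p(1|y_X))]$ is submodular for every family of conditionally independent sensors. Entropy is submodular [8]. So is $\sqrt{p(1-p)}$, whose expected value is a constant times a product of one factor in $[0,1]$ per sensor.

*Corollary 1:* If $\phi$ is regular and submodular, then

$$\tfrac23\,\phi(\tfrac12)\,h(p)\le\phi(p)\le2\,\phi(\tfrac12)\sqrt{p(1-p)}$$

and, as $E\to\infty$,

$$(1-o(1))\sqrt{2E}\le\log\frac1{W_\phi(E)}\le(1+o(1))\frac E2.$$

The lower exponent is attained by $h$ and the upper one by $\sqrt{p(1-p)}$. □

Within this class, the tightest bound on the error is thus the worst guide for the greedy algorithm, and the loosest is the best.

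*Remark 1:* The loss in Theorem 1 comes from the greedy search. Since $P_e\le H(X)\le h(P_e)$, a set that minimizes $H(X)$ exactly has cost $O(Ee^{-E})$ whenever some set of the same size has cost at most $e^{-E}$. □

## IV. Upper Bounds on the Error

Define the *strength* of sensor $\ell$ as twice its Bhattacharyya distance,

$$d(\ell):=-2\log\sum_\xi\sqrt{P_\ell^0(\xi)P_\ell^1(\xi)}.$$

Let $d_1\ge\dots\ge d_K$ be the $K$ largest strengths, $D_k:=d_1+\dots+d_k$, and $D:=D_K$. If some strength is infinite, the first greedy step already determines $\theta$, so we assume that all are finite. The first lemma is the Bhattacharyya lower bound [6], stated for policies.

*Lemma 1:* Every policy has $P_e\ge\pi_0\pi_1e^{-D}$. Hence $J_{\rm opt}\le e^{-E}$ implies $D\ge E-C$. □

*Proof.* Run the policy with fictitious sensors that return $\xi$ with probability $e^{d(\ell)/2}\sqrt{P_\ell^0(\xi)P_\ell^1(\xi)}$. If $\ell_1,\dots,\ell_K$ are the distinct sensors that it reads, then

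$$\sum_y\sqrt{a_yb_y}=\sqrt{\pi_0\pi_1}\;\mathrm E\big[e^{-\sum_kd(\ell_k)/2}\big]\ge\sqrt{\pi_0\pi_1}\,e^{-D/2}.$$

By Cauchy–Schwarz, the square of the left-hand side is at most $P_e\sum_y\max\{a_y,b_y\}\le P_e$. ∎

Fix a regular $\phi$. Let $\hat g(r):=g(r)$ for $r\ge0$, and $\hat g(r):=g(0)e^{r/2}$ for $r\le0$. This function is continuously differentiable, and $\hat g/\hat g'=w(r_+)\ge2$. Since $\log g$ is concave with slope $1/2$ at zero,

$$g(r)\le\hat g(r)\le g(0)e^{r/2}\qquad\forall r\in\mathbb R.\tag{2}$$

The next lemma shows that a sensor of strength $d$ is worth at least a shift of the log-odds by $d$.

*Lemma 2:* Let $a,b>0$, $v:=\min\{a,b\}$ and $r:=|\log(a/b)|$, so that $\Phi(a,b)=v\hat g(r)$. Every sensor $\ell$ satisfies

$$\sum_\xi\Phi\big(aP_\ell^0(\xi),\,bP_\ell^1(\xi)\big)\le v\,\hat g\big(r-d(\ell)\big).$$

□

*Proof.* Let $\chi(z):=\hat g(2\log z)$ and $\chi(0):=0$. At $z=e^{t/2}$ we have $\chi'(z)=2e^{-t/2}\hat g(t)/w(t_+)$. Both $e^{-t/2}\hat g(t)$ and $1/w(t_+)$ are positive and nonincreasing, so $\chi$ is concave.

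By symmetry, assume $v=b$. Terms with $P_\ell^1(\xi)=0$ vanish. By (2) and Jensen's inequality, the others add up to at most

$$b\sum_\xi P_\ell^1(\xi)\,\chi\Big(e^{r/2}\sqrt{P_\ell^0(\xi)/P_\ell^1(\xi)}\Big)\le b\,\chi\big(e^{(r-d(\ell))/2}\big).\qquad∎$$

Now consider a run of Algorithm 1, and let $G_k:=\sum_y\Phi(a_y,b_y)$ be the expected uncertainty after $k$ steps. For step $k$, define

$$F_k(s):=\sum_yv_y\,\hat g(r_y-s),\qquad0\le s\le d_k,$$

where $v_y:=\min\{a_y,b_y\}$, $r_y:=|\log(a_y/b_y)|$, and the sum is over the transcripts of length $k-1$ with $v_y>0$.

*Lemma 3:* For both versions of Algorithm 1,

$$F_k(0)=G_{k-1},\qquad F_k(d_k)\ge G_k,\qquad\sum_yv_ye^{r_y}\le1.$$

Moreover, the final probability of error satisfies $P_e\le\sum_yv_y$ at every step, and $P_e\le G_k/g(0)$ for every $k$. □

*Proof.* Only $k-1$ sensors have been used before step $k$, so some unused sensor has strength at least $d_k$. The greedy choice does at least as well as this sensor, and Lemma 2 gives $G_k\le F_k(d_k)$. In the adaptive version, this argument is applied to each transcript separately.

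Next, $v_ye^{r_y}=\max\{a_y,b_y\}$, and these numbers add up to at most one. The last claims hold because further readings never increase the probability of error and $g(r_y)\ge g(0)$. ∎

We may assume $G_K>0$, since otherwise $P_e=0$. Placing $F_1,\dots,F_K$ end to end gives a positive nonincreasing path $F$ from $G_0$ to $G_K$. It has total duration $D$ and may jump down at the end of each step. Below, $s$ denotes the time elapsed within the current step.

### A. Proof of the Upper Bound in Theorem 1

Let $T:=\sqrt{2D}$. By Lemma 1, it suffices to show that $P_e\le Ce^{-T}$, and we may assume $T\ge6$. If $d_1\ge2T$, then Lemma 3 and (2) give $P_e\le F_1(d_1)/g(0)\le e^{-d_1/2}\le e^{-T}$. So assume $d_1<2T$.

*A differential inequality.* By (1), $\hat g(r)\le(r_++3)\hat g'(r)$ and $\hat g'\le1$. Since $(r-\tau)_+\le e^{r-\tau-1}$, it follows that, for all $\tau\ge0$ and $r\in\mathbb R$,

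$$\hat g(r)\le(\tau+3)\,\hat g'(r)+e^{r-\tau-1}.$$

Evaluating at $r_y-s$, summing with weights $v_y$ and using Lemma 3, we obtain

$$F\le-(\tau+3)F'+e^{-s-\tau-1}.\tag{3}$$

Define $x>0$ by $F=(x+1)e^{2-x}$. Then $x$ is nondecreasing along the path, $x>3.9$ because $F\le\log2$, and $F'=-xe^{2-x}x'$. With $\tau:=(x-3-s)_+$, the last term in (3) is at most $e^{2-x}$, and (3) becomes $x'\ge1/\max\{x-s,3\}$. Therefore

$$xx'\ge1+\min\{s/x,\;0.3\}.\tag{4}$$

*The initial steps.* Let $k\ge0$ be the largest index with $D_k\le D-T$, where $D_0:=0$. Then $k<K$. Put $d:=d_{k+1}$. By maximality of $k$,

$$D_k>D-T-d\ge T^2/2-3T.$$

Let $\bar x$ be the value of $x$ that corresponds to $G_k$. If $\bar x\ge2T$, then $P_e\le(2T+1)e^{2-2T}\le Ce^{-T}$ and we are done.

Otherwise, $x<2T$ and $s<2T$ throughout the first $k$ steps, so (4) gives $xx'\ge1+s/(10T)$. Step $j\le k$ has $d_j\ge d$, and thus increases $x^2/2$ by at least

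$$d_j+\frac{d_j^2}{20T}\ge d_j\Big(1+\frac d{20T}\Big).$$

Summing over $j$ gives $\bar x^2\ge(T^2-6T)(1+d/(20T))$. Since $d<2T$,

$$\bar x\ge(T-6)\Big(1+\frac d{60T}\Big)\ge T-7+\frac d{60},$$

and hence

$$G_k\le(2T+1)\,e^{9-T-d/60}.\tag{5}$$

*The final steps.* On $[-1,\infty)$ we have $\hat g'\ge e^{-1/2}\log2>0.4$. For $j>k$, Lemma 3 and $d_j\le d$ then give

$$G_{j-1}-G_j\ge F_j(0)-F_j(d_j)\ge0.4\min\{d_j,1\}\,P_e\ge\frac{0.4\,d_j}{1+d}\,P_e.$$

These $d_j$ add up to at least $T$, so $G_k\ge0.4\,TP_e/(1+d)$. Combining this with (5),

$$P_e\le\frac{2T+1}{0.4\,T}\,(1+d)\,e^{9-d/60}\,e^{-T}\le Ce^{-T}.\qquad∎$$

### B. Proof of the Upper Bounds on $W_\phi$ in Theorem 2

For $\rho\ge0$, let

$$\varepsilon(\rho):=e^{-\rho}g(\rho)=g(0)\exp\Big(-\int_0^\rho(1-1/w)\Big),$$

which decreases to zero. For every $r\in\mathbb R$,

$$\hat g(r)\le w(\rho)\,\hat g'(r)+\varepsilon(\rho)\,e^r.$$

Indeed, the first term suffices when $r\le\rho$ and the second when $r>\rho$. By Lemma 3, it follows that $F\le-w(\rho)F'+\varepsilon(\rho)$.

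Fix $\mu>1$ and define $\rho$ along the path by $F=\mu\,\varepsilon(\rho)$. This is possible because $F\le\phi(1/2)<g(0)$. The previous inequality becomes $(w(\rho)-1)\rho'\ge1-1/\mu$, and jumps only increase $\rho$. The value $\bar\rho$ that corresponds to $G_K$ therefore satisfies

$$\int_0^{\bar\rho}(w-1)\ge\Big(1-\frac1\mu\Big)D,\qquad P_e\le\mu\exp\Big(-\int_0^{\bar\rho}\Big(1-\frac1w\Big)\Big).\tag{6}$$

If $w$ is unbounded, concavity of $\Psi^{-1}$ gives $\bar\rho\ge(1-1/\mu)\Psi^{-1}(D)$, and the last integral is $(1-o(1))\bar\rho$.

If $w$ has a finite limit $w_\infty$, then $1-1/w\ge(w-1)/w_\infty$. The last integral is thus at least $(1-1/\mu)D/w_\infty$, while $\Psi^{-1}(D)\sim D/w_\infty$.

In both cases we use $D\ge E-C$, let $E\to\infty$, and then let $\mu\to\infty$. This gives $\log(1/W_\phi(E))\ge(1-o(1))\Psi^{-1}(E)$.

For the Gini index, $w-1=e^r$. With $\mu=2$, (6) gives $e^{\bar\rho}\ge D/2$ and $P_e\le4/(1+e^{\bar\rho})\le8/D$. ∎

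## V. Detection with One-Sided Sensors

An *$i$-alarm* of strength $q$ fires with probability $1-e^{-q}$ when $\theta=i$, and is otherwise silent. In the fishing application of [5], a 1-alarm would be a sensor that occasionally catches a vessel in the act, and a 0-alarm one that occasionally clears it. We show that the greedy algorithm can spend its whole budget on weak sensors of the first kind, while much stronger ones of the second kind remain unused.

Relabeling if needed, assume $r_0:=\log(\pi_0/\pi_1)\ge0$.

*Lemma 4:* Let $\phi$ be regular and $E\ge1$.

(a) $W_\phi(E)\ge c\,e^{-R}$, where $R$ is defined by $\int_{r_0}^R(w-1)=E+1$.

(b) $W_\phi(E)\ge c\,e^{-\rho-(E+1)/w(\rho)}$ for every $\rho>r_0$. □

*Proof.* Let $\lambda:=E/K$ and $\eta:=1/E$. Both instances contain $K$ 0-alarms of strength $\lambda$, which together achieve cost at most $A\pi_0e^{-E}<e^{-E}$.

In both instances, every transcript except the silent one determines $\theta$, so the two versions of Algorithm 1 have the same cost. If the silent transcript has weights $(a,b)$ and $r:=\log(a/b)$, the expected uncertainty is $G=b\,g(r)$. Adding a 0-alarm of strength $\lambda$ lowers $\log G$ by

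$$\int_{r-\lambda}^r\frac1w\le\frac\lambda{w(r-\lambda)}.\tag{7}$$

Adding a 1-alarm of strength $q$ moves $r$ to $r+q$ and lowers $\log G$ by

$$\int_r^{r+q}\Big(1-\frac1w\Big)\ge q\Big(1-\frac1{w(r-\lambda)}\Big).\tag{8}$$

The integral in (8) is strictly increasing in $q$.

(a) Include $K$ 1-alarms with strengths

$$q_k:=\frac{(1+\eta)\lambda}{w(r_{k-1}-\lambda)-1},\qquad r_k:=r_{k-1}+q_k.$$

The $q_k$ are nonincreasing. By induction, the log-odds before step $k$ equal $r_{k-1}$, and the strongest unused 1-alarm has strength $q_k$. For this alarm, the right-hand side of (8) is $1+\eta$ times that of (7). The algorithm therefore selects all the 1-alarms and ends with $P_e=\pi_0e^{-r_K}$.

Now let $K\to\infty$. The $r_k$ remain bounded, $\max_kq_k\to0$, and

$$\sum_kq_k\big(w(r_{k-1}-\lambda)-1\big)=E+1.$$

The left-hand side is a Riemann sum with a vanishing shift, so $r_K\to R$.

(b) Include instead one 1-alarm of strength $\rho-r_0$, and $K-1$ erasure sensors. Each erasure sensor reveals $\theta$ with probability $1-e^{-q}$ and is otherwise silent, where $q:=(1+\eta)\lambda/w(\rho-\lambda)$.

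For large $K$ the 1-alarm is selected first, since all other gains tend to zero. The log-odds are then $\rho$. An erasure sensor leaves them unchanged and lowers $\log G$ by $q$, which exceeds (7). So all erasure sensors are selected, and $P_e=\pi_0e^{-\rho-(K-1)q}$. Let $K\to\infty$. ∎

*Proof of the lower bounds on $W_\phi$ in Theorems 1 and 2.* For entropy, $w-1\ge r$ gives

$$R\le\sqrt{r_0^2+2E+2}\le\sqrt{2E}+C.\tag{9}$$

For the Gini index, $e^R=e^{r_0}+E+1$.

For a general unbounded $w$, we have $R=o(\Psi(R))$. Hence $\Psi(R)=(1+o(1))E$ and, by concavity, $R\le(1+o(1))\Psi^{-1}(E)$. For bounded $w$, use part (b), letting first $E\to\infty$ and then $\rho\to\infty$. ∎

*Proof of Corollary 1.* One alarm can move the silent log-odds to any $r\in\mathbb R$. Adding two 0-alarms of strength $\lambda$ and applying submodularity gives

$$g(r)-g(r-\lambda)\ge g(r-\lambda)-g(r-2\lambda).$$

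So $g$ is convex. For $r\ge0$, it follows that

$$g(0)(1+r/2)\le g(r)\le g(0)+rg'(r),\qquad g'(r)\ge g(0)/2,$$

and therefore $2\le w(r)\le r+2$. Thus $\sqrt{2E}-2\le\Psi^{-1}(E)\le E/2$, and Theorem 2 gives the exponents.

For $p\le1/2$ and $r:=\log((1-p)/p)$, we have $\phi(p)=p\,g(r)$ and, by (1), $h(p)\le p(r+3)$. Since $g(0)=2\phi(1/2)$, the bounds on $\phi$ follow from $g(r)\ge g(0)(r+3)/3$ and (2). ∎

As an example, take the uniform prior and $E=\log(5\cdot10^{11})$. By (9), for large $K$ there is an instance whose optimal probability of error is at most $10^{-12}$, while that of greedy entropy minimization exceeds $2\cdot10^{-4}$.

*Remark 2:* In these instances, the selected sensor is strictly better than every unused sensor that is not identical to it. By continuity, the nonadaptive lower bounds persist after a small perturbation that gives every sensor full support. They also apply to the Monte Carlo algorithm of [5], with probability tending to one as its number of samples grows. □

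## VI. More Than Two Hypotheses

With three hypotheses, Theorem 1 fails without a further assumption. Take a uniform prior on $\{0,1,2\}$ and $K=2$. The indicators of $\theta=0$ and $\theta=1$ together make no errors, but either one alone leaves a fraction $\frac23\log2/\log3>0.42$ of the entropy. The greedy algorithm prefers two erasure sensors with erasure probability $0.4$, and ends with a constant error.

Bounded strengths restore the law. Let $\theta\in\{0,\dots,m-1\}$ have a fixed positive prior, and let $d^{ij}(\ell)$ be the strength of sensor $\ell$ for the pair $i,j$. Fix $\bar d>0$. Let $W_{m,\bar d}(E)$ be the worst-case probability of error of nonadaptive greedy entropy minimization, over instances in which all $d^{ij}(\ell)\le\bar d$ and some $K$ sensors have probability of error at most $e^{-E}$.

*Theorem 3:* For $m\ge3$ and all sufficiently large $E$,

$$c\,e^{-\sqrt{2E}}\le W_{m,\bar d}(E)\le C\sqrt E\,e^{-\sqrt{2E}},$$

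where the constants depend on $m$, $\bar d$ and the prior. □

### A. Proof of Theorem 3

*Upper bound.* Let $T:=\sqrt{2E}$ and let $X^*$ be an optimal set. Its probability of error is at least $\sum_y\min\{\mathrm P(\theta=i,y),\mathrm P(\theta=j,y)\}$ for every pair $i\ne j$. The calculation in Lemma 1 thus gives $\sum_{\ell\in X^*}d^{ij}(\ell)\ge E-C$.

Consider a greedy step from a set $X$. Let $H:=H(X)$, and let $\Delta$ be the decrease in entropy during this step. For a reading $y$ of $X$, let $u_j:=\mathrm P(\theta=j,y)$ and $U:=\sum_ju_j$. Let $i=i(y)$ maximize $u_i$, and put $r_j:=\log(u_i/u_j)$. Below, $\sum^*$ runs over all $y$ and all $j\ne i(y)$ with $u_j>0$. Since $U\le mu_i$ and $u_i\log(U/u_i)\le U-u_i$,

$$H\le{\sum}^*u_j\,(r_j+1+\log m).\tag{10}$$

The reading $y$ contributes to the gain of sensor $\ell$ an amount equal to $U$ times the mutual information of $\ell$ under the prior $u/U$. This amount is concave and homogeneous in $u$, and hence superadditive. Split $u$ into $m-1$ vectors, one for each $j\ne i$, with weight $u_i/(m-1)$ on $i$ and weight $u_j$ on $j$.

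By Lemma 2 and the monotonicity of $\hat g'$, such a vector, with smaller weight $v$ and absolute log-odds $r$, gains at least $v\,d^{ij}(\ell)\,\hat g'(r-\bar d)$. If $r_j\ge\log(m-1)+\bar d$, then $v=u_j$ and $r=r_j-\log(m-1)$, and (1) applies. Otherwise, $v\ge u_j/(m-1)$ and $\hat g'(r-\bar d)\ge\hat g'(-\bar d)$. Altogether,

$$H(X)-H(X\cup\{\ell\})\ge{\sum}^*u_j\,d^{ij}(\ell)\,\beta(r_j),\qquad\beta(r):=\frac1{1+Ce^{-r}}.\tag{11}$$

Call a pair *settled* if $\sum_{\ell\in X}d^{ij}(\ell)\ge6T$. Each term in (10) is at most $C\sqrt{u_iu_j}$, so the settled pairs contribute at most $Ce^{-3T}$.

For an unsettled pair, the strengths in $X^*\setminus X$ add up to at least $E':=E-6T-C$. Summing (11) over $\ell\in X^*\setminus X$ gives

$$K\Delta\ge E'\,{\sum_{\text{unsettled}}}^{\!\!\!*}\;u_j\,\beta(r_j).$$

For all $r,\rho\ge0$ we also have

$$r+1+\log m\le(r+C)\beta(r)\le(\rho+C)\beta(r)+e^{r-\rho}.$$

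Since $\sum^*u_je^{r_j}\le m$, substitution in (10) yields

$$H\le(\rho+C)\frac{K\Delta}{E'}+me^{-\rho}+Ce^{-3T}.\tag{12}$$

Write $H=H(\varnothing)e^{-t}$. If $t$ ever exceeds $2T$, we are done, because $P_e\le H$. Otherwise take $\rho:=t+\log T$, which makes the last two terms of (12) at most $CH/T$. The step then increases $t$ by at least

$$\frac\Delta H\ge\frac{(1-C/T)\,E'}{K\,(t+\log T+C)}.$$

It thus increases $(t+\log T+C)^2$ by at least $2(1-C/T)E'/K$. After $K$ steps, $t\ge T-\log T-C$, and so $P_e\le CTe^{-T}$.

*Lower bound.* Assume $\pi_0\ge\pi_1$. Take the alarms of Lemma 4(a) for the pair $\{0,1\}$, with $n$ of each kind in place of $K$. They stay silent when $\theta\ge2$, and their strengths are below $\bar d$ for large $n$.

Add $N:=\lceil4E/\bar d\rceil$ *class sensors*. Each reveals which of the classes $\{0,1\},\{2\},\dots,\{m-1\}$ contains $\theta$, with probability $1-e^{-\bar d/2}$, and is otherwise silent. They are all silent with probability $\delta\le e^{-2E}$. Let $K:=N+n$. The class sensors and the 0-alarms together have error at most $\delta+\pi_0e^{-E}\le e^{-E}$, for large $E$.

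An alarm of strength $q$ is a garbling of a sensor that reveals $\theta$ with probability at most $q$, so it gains at most $q\log m$ under any prior. For large $n$, the algorithm therefore selects the class sensors first. Afterwards, the best 1-alarm is always a strongest one, since the weaker ones are garblings of it.

Compare this 1-alarm with a 0-alarm at step $k$ of the alarm phase. On the event that the class is known to be $\{0,1\}$, the expected uncertainty is $G=(1-\delta)\pi_0e^{-r}g(r)$, with $r=r_{k-1}$. Put $\gamma:=\lambda/w(r-\lambda)$. By (7)–(9), the advantage of the 1-alarm on this event is, for large $n$, at least

$$G\big(e^{-\gamma}-e^{-(1+\eta)\gamma}\big)\ge c\,\eta\lambda\,e^{-r}\ge\frac{c\,\lambda}E\,e^{-\sqrt{2E}}.$$

On the event that all class sensors are silent, the 0-alarm gains at most $e^{-2E}\lambda\log m$, which is smaller for large $E$. On the remaining events $\theta$ is known. So all 1-alarms are selected, and $P_e\ge(1-\delta)\pi_0e^{-r_n}\ge c\,e^{-\sqrt{2E}}$. ∎

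## VII. Conclusions

For binary detection with conditionally independent sensors, greedy entropy minimization turns an optimal error $e^{-E}$ into a worst-case error $\Theta(e^{-\sqrt{2E}})$. For every regular criterion, the corresponding exponent is determined to first order by the single function $w$, and no such criterion guarantees more than half of the optimal exponent. We did not optimize the constants in Theorem 1. For more than two hypotheses, a factor $\sqrt E$ remains between our bounds, and the adaptive case is open.

## References

[1] D. Bajović, B. Sinopoli, and J. Xavier. Sensor selection for event detection in wireless sensor networks. arXiv:1011.4910, 2010.

[2] Y. Chen, S. H. Hassani, A. Karbasi, and A. Krause. Sequential information maximization: When is greedy near-optimal? In *Proc. of the 28th Conf. on Learning Theory*, pages 338–363, 2015.

[3] Y. Chen and B. Waggoner. Informational substitutes. arXiv:1703.08636, 2017.

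[4] S. P. Chepuri and G. Leus. Sparse sensing for distributed detection. *IEEE Trans. on Signal Processing*, 64(6), 2016.

[5] J. P. Hespanha and D. Garagić. Optimal sensor selection for binary detection based on stochastic submodular optimization. 2020.

[6] T. Kailath. The divergence and Bhattacharyya distance measures in signal selection. *IEEE Trans. on Communication Technology*, 15(1):52–60, 1967.

[7] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *J. of Computer and System Sciences*, 58(1):109–128, 1999.

[8] A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. In *Proc. of the 21st Conf. on Uncertainty in Artificial Intelligence*, 2005.

[9] S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.

[10] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294, 1978.
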